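# The bisection method at a sharp minimum

Claude

*Autonomous unpublished manuscript*

How much does a sharp minimum help the bisection method in higher dimensions? When a function of $n$ variables rises from its minimum at least as steeply as a convex cone with the symmetry of the simplex, we find the exact worst-case rate of Wood's multidimensional bisection. We then count evaluations, for functions known to lie between two of Wood's simplex cones with a common apex and slopes in the ratio $M$. The best deterministic cost per digit of accuracy is polynomial in $n$ if and only if $M\le 2$. For fixed $M>2$ it is $\big((M-1)e^{-(M-2)/(M-1)}\big)^n$, to within factors polynomial in $n$. The upper bounds come from a bisection method whose bracket is a single cube.

*Key words:* Bisection, simplex, sharp minimum, linear convergence, oracle complexity, covering.

## Introduction

Wood's multidimensional bisection [10] encloses the global minima of a Lipschitz function of $n$ variables in a union of simplexes. Each iteration multiplies the height of this bracket by at most $n/(n+1)$. Wood observed that the method does better when the minimum is sharply defined, and also that simplexes accumulate. His first example is a function whose graph is itself a simplex cone. With the exact Lipschitz constant, one iteration finds the minimum. With the constant doubled, three decimal places take 14 iterations and systems of up to 54 simplexes.

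We ask what sharpness is worth, first in iterations and then in evaluations.

Theorem 2.1 answers the first question, for sharpness measured by any convex cone with the symmetry of the simplex. It replaces $n/(n+1)$ by the root of an explicit equation, and this rate cannot be improved.

Theorem 2.2 answers the second, for a minimum known in advance to lie between simplex cones of slopes $1$ and $M$. The usual branch and bound estimates for such a problem are exponential in $n$, and Wood's algorithm can produce $(n+1)!$ simplexes for every $M>1$. We show that exponential cost is avoidable precisely when $M\le2$. Wood's example with the doubled constant is thus the borderline case. Table 1 gives the bounds.

**Table 1.** Evaluations per digit for the best deterministic method, to within constants depending on $M$. Here $\Lambda=(M-1)e^{-(M-2)/(M-1)}$.

| Ratio of slopes | Necessary | Sufficient |
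|---|---|---|
| $1<M<2$ | $n$ | $n$ |
| $M=2$ | $n$ | $n^2$ |
| $M>2$ | $n^{-2}\Lambda^n$ | $n^5\Lambda^n$ |

Section 1 recalls Wood's method and Section 2 states the results. The rate is established in Section 3. The new algorithm appears in Section 4, the covering it needs in Section 5, and the lower bounds in Section 6. We close with examples and a discussion of earlier work.

## 1. Multidimensional bisection reviewed

Throughout, $n\ge1$ and $d=n+1$. Let $u_1,\dots,u_d$ be the unit vectors to the vertices of a regular simplex centred at the origin of $\mathbb R^n$. The last component of a point of $\mathbb R^n\times\mathbb R$ is its *height*. The ordering cone is
$$\nabla=\operatorname{pos}\{(u_k,M):k=1,\dots,d\}.$$
A non-empty closed proper subset $\mathcal A$ with $\mathcal A+\nabla=\mathcal A$ is an *admissible region*, and its points are *admissible*. A *test* at $x$ reports whether $x\in\mathcal A$. An *evaluation* at $x$ returns the lowest admissible point $x'$ on the vertical line through $x$. If $\mathcal A$ is an epigraph, this is a function evaluation.

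For a coordinate vector $x$ we write $|x|$ for the signed sum of its entries, $\bar x$ for their mean, and $\min x$, $\max x$ for the extreme entries. Inequalities between vectors hold entrywise. The coordinate unit vectors are $e_k$, and $\mathbf 1$ is the vector of ones.

Until Section 4 we use coordinates in the basis $(u_k/M,1)$. Then $\nabla$ is the non-negative orthant, the height of $x$ is $|x|$, and $\mathbf 1$ is vertical.

A *system* consists of a height $a$ at which an admissible point is known, and finitely many *standard simplexes* $\{x:x\ge p,\ |x|\le a\}$. Its *variation* is $a$ minus the height of the lowest apex $p$. One iteration of Wood's algorithm [10, Algorithm 3.1] now reads as follows.

*Reduction:* Evaluate at each apex $p$, obtaining $p'=p+t\mathbf 1$. If $t\ge0$, replace $p$ by the $d$ apexes $p+te_k$. Otherwise discard it.

*Elimination:* Lower $a$ to the least admissible height found so far. Discard apexes above that height, and discard simplexes contained in another simplex which is kept.

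Wood checks containment before lowering $a$. Our proofs apply to either order.

## 2. Sharp minima: The problem and the results

**Definition 2.1.** A *symmetric cone* is here a closed convex cone $\mathcal C$, invariant under permutations of the coordinates, with $\nabla\subseteq\mathcal C\subseteq\{x:|x|\ge0\}$. Put
$$\psi(x)=\min\{t:t\mathbf 1-x\in\mathcal C\}.$$
The *rate* of $\mathcal C$ is the solution $\lambda\in[0,1)$ of
$$1-\lambda^{n+1}=\psi(1,\lambda,\dots,\lambda^n).\tag{1}$$

The function $\psi$ is sublinear, symmetric and non-decreasing, and $\bar x\le\psi(x)\le\max x$. Hence (1) has exactly one solution, and $\lambda\le n/(n+1)$. This inequality is strict if the origin is the only point of $\mathcal C$ at height zero.

**Theorem 2.1.** *Let $\mathcal C$ be a symmetric cone of rate $\lambda$, and let $\mathcal A$ be admissible, with $m\in\mathcal A\subseteq m+\mathcal C$. Start Wood's algorithm from one standard simplex containing $m$, and let $V_i$ be the variation after $i$ iterations.*

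(1) *For $i\ge n+2$ we have $V_i\le(n+1)\lambda^{i-n-1}V_0$.*

(2) *If $\lambda>0$ and $\mathcal A=m+\mathcal C$, there is an initial simplex for which $V_i\ge\lambda^iV_0>0$ for all $i$.*

To count evaluations we specialise to the cone
$$\Gamma=\operatorname{pos}\{(u_k,1):k=1,\dots,d\},$$
and assume $M\ge1$, so that $\nabla\subseteq\Gamma$.

**Definition 2.2.** An admissible region is *sharp*, with minimum $m$, if
$$m+\nabla\subseteq\mathcal A\subseteq m+\Gamma.$$

Let $\gamma$ be the gauge of $\operatorname{co}\{u_1,\dots,u_d\}$. For the epigraph of a function $f$ minimised at $\xi^*$, the condition says that
$$\gamma(\xi-\xi^*)\le f(\xi)-f(\xi^*)\le M\gamma(\xi-\xi^*).$$
The lower slope $1$ is only a normalisation. For any $M>1$, such a function may have infinitely many local minima.

**The Sharp Bisection Problem.** We are given $M$ and $\varepsilon>0$. We are told that $\mathcal A$ is sharp, and that its minimum $m$ lies in $\{\sum_kx_k(u_k,1):0\le x_k\le1\}$. Find an admissible point whose height exceeds that of $m$ by at most $\varepsilon$.

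Let $N_{\rm test}$ be the least worst-case number of tests with which a deterministic algorithm solves this problem. Define $N_{\rm eval}$ likewise for evaluations. Both may be made anywhere in $\mathbb R^{n+1}$. An evaluation answers a test, so $N_{\rm eval}\le N_{\rm test}$.

**Theorem 2.2.** *Fix $M>1$. There are constants $c_1,c_2>0$, depending only on $M$, with the following property. For every $n\ge1$, and all $\varepsilon$ sufficiently small in terms of $n$ and $M$, both $N_{\rm eval}/\ln(1/\varepsilon)$ and $N_{\rm test}/\ln(1/\varepsilon)$ lie*

(1) *between $c_1n$ and $c_2n$, if $M<2$;*

(2) *between $c_1n$ and $c_2n^2$, if $M=2$;*

(3) *between $c_1n^{-2}\Lambda^n$ and $c_2n^5\Lambda^n$, if $M>2$, where*
$$\Lambda=(M-1)\exp\Big(-\frac{M-2}{M-1}\Big)>1.$$

## 3. Wood's algorithm: The exact rate

An apex in the $N$th system has a line of ancestors $p^0,\dots,p^N$, with $p^{j+1}=p^j+t_je_{k_j}$ and $t_j\ge0$. We shall see that the slowest line visits the coordinates in cyclic order.

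Put $x^j=m-p^j$ and $D_j=|x^j|$. Since $p^j+t_j\mathbf 1\in m+\mathcal C$,
$$D_j-D_{j+1}=t_j\ge\psi(x^j).$$
Let $\alpha_0(j)\ge\dots\ge\alpha_n(j)$ be the entries of $x^j$ in decreasing order. Only one entry changes at each step, so
$$\alpha_i(j+1)\ge\alpha_{i+1}(j),\qquad 0\le i<n.\tag{2}$$

Let $v_\lambda=(1,\lambda,\dots,\lambda^n)$. Choose $w=(w_0,\dots,w_n)$ such that $w\cdot x\le\psi(x)$ for all $x$, with equality at $v_\lambda$. Since $\psi$ is non-decreasing, $w\ge0$. Sorting $w$ into decreasing order preserves the inequality, by symmetry, and cannot decrease $w\cdot v_\lambda$. We may therefore assume $w_0\ge\dots\ge w_n$. Then
$$t_j\ge\sum_{i=0}^nw_i\alpha_i(j),\qquad \sum_{i=0}^nw_i\lambda^i=1-\lambda^d.\tag{3}$$

**Lemma 3.1.** *If $N\ge d$, then $D_N\le\lambda^{N-n}D_0$.*

**Proof.** Let $j\le N-d$. Summing (3) over $d$ consecutive steps gives
$$D_j-D_{j+d}-\sum_{l=0}^nw_lD_{j+l}\ \ge\ \sum_{i,l=0}^n(w_i-w_l)\,\alpha_i(j+l).$$
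The right side equals
$$\sum_{i<l}(w_i-w_l)\big(\alpha_i(j+l)-\alpha_l(j+i)\big).$$
Each term is non-negative, by $l-i$ applications of (2). Thus
$$(1-w_0)D_j\ge\sum_{l=1}^nw_lD_{j+l}+D_{j+d}.\tag{4}$$

If $\lambda=0$, then $w_0=1$. As the $D_j$ are non-increasing, (4) forces $D_d\le0$, and the lemma follows.

If $\lambda>0$, the sequence $\lambda^j$ satisfies (4) with equality, by (3). So $D_j/\lambda^j$ is at least a weighted mean of the next $d$ such ratios, and one of those ratios is no larger. Starting from $j=0$ and repeating, we reach an index $j$ with $N-n\le j\le N$ and $D_j\le\lambda^jD_0$. Since $D_N\le D_j$ and $D_0\ge0$, the lemma follows. □

**Proof of Theorem 2.1.** (1) If an apex satisfies $p\le m$, then its evaluation has $0\le t\le\max(m-p)$. Hence one of its children is again $\le m$, and every system has such an apex. Moreover
$$|p'|=|p|+dt\le|m|+n|m-p|.$$
By Lemma 3.1, the top of the $i$th system is therefore at most $n\lambda^{i-1-n}D_0$ above $m$, and its lowest apex is at most $\lambda^{i-n}D_0$ below $m$. As $D_0\le V_0$, the bound follows.

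(2) Take $p^0=m-v_\lambda$, and let the initial top pass through $m$. For $\mathcal A=m+\mathcal C$, the evaluation at $p$ has $t=\psi(m-p)$. Thus $t_0=1-\lambda^d$. Subtracting this from the largest entry of $v_\lambda$ gives a permutation of $\lambda v_\lambda$. Continuing in this way, we obtain a line of apexes with $D_j=\lambda^jV_0$. We must show that elimination never breaks this line.

Define $\varphi_n=1$ and $\varphi_{i-1}=w_i+\lambda\varphi_i$ for $i=n,\dots,0$. Then
$$\varphi_i=\lambda^{n-i}+\sum_{l>i}w_l\lambda^{l-i-1}>0,$$
and $\varphi_{-1}=1$ by (3). Also by (3), the mean of the $w_l$ with weights $\lambda^l$ is $1-\lambda$. Since the $w_l$ decrease, the corresponding mean over $l>i$ is no larger. This gives $\varphi_i\le1$.

Let $\Phi(x)=\sum_{i=0}^n\varphi_i\alpha_i$, where the $\alpha_i$ are the entries of $x$ in decreasing order. Along any line of ancestors, (3) and (2) give
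$$\begin{aligned}\lambda\Phi(x^j)-\Phi(x^{j+1})&\ge\sum_{i=0}^n\varphi_{i-1}\alpha_i(j)-(D_j-D_{j+1})-\Phi(x^{j+1})\\&=\sum_{i=0}^{n-1}(1-\varphi_i)\big(\alpha_i(j+1)-\alpha_{i+1}(j)\big)\ \ge\ 0.\end{aligned}$$
So every apex $\tilde p$ of generation $j$ has $\Phi(m-\tilde p)\le\lambda^j\Phi(v_\lambda)$, and equality holds for the apex $p^j$ of our line. Now $\Phi$ is strictly increasing in each coordinate, so $\tilde p\le p^j$ implies $\tilde p=p^j$. Since $p^j$ is also lower than $m$, it survives elimination. □

## 4. A single bracket: The algorithm

In this and the next two sections $M>1$, and we use coordinates in the basis $(u_k,1)$. The height is still $|x|$ and $\mathbf 1$ is still vertical, but now $\Gamma$ is the non-negative orthant. The cone $\nabla$ is generated by the vectors $e_k+\frac{M-1}{d}\mathbf 1$, so
$$\nabla=\{x:\chi(x)\ge0\},\qquad \chi(x)=M\min x-(M-1)\bar x.$$
The function $\chi$ is positively homogeneous and superadditive. It satisfies
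$$\chi(x+t\mathbf 1)=\chi(x)+t,\qquad \chi(-v)\ge-M\quad\text{for }v\in[0,1]^d.\tag{5}$$

Our bracket will be a cube $q+r[0,1]^d$. Its projection to $\mathbb R^n$ is one of Wood's standard domains: a segment, a hexagon, a rhombic dodecahedron, and so on.

**Definition 4.1.** A finite set $Z\subseteq[0,1]^n$ is a *$B$-cover* if for each $v\in[0,1]^n$ there is $z\in Z$ with $z\ge v$ and $|z-v|\le B$. We write $z^{(k)}\in\mathbb R^d$ for $z$ with a zero inserted in position $k$.

Thus a $B$-cover describes a covering of the cube by translates of a simplex. Put $\beta=d/(M-1)$.

**Algorithm 4.1.** Given a $B$-cover $Z$ with $0<B<\beta$, let
$$\delta=\frac{\beta-B}{2\beta+n}.$$

*Initial step:* Set $q=0$ and $r=1$.

*Iterative step:* For each $k$ and each $z\in Z$, test the point
$$y=q+r\big(z^{(k)}+(1-\delta)\mathbf 1\big).$$
Then add $\delta r$ to $q_k$ for every $k$ whose test points were all inadmissible. Replace $r$ by $(1-\delta)r$.

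*Stopping rule:* Stop when $dMr\le\varepsilon$.

*Outcome:* The point $q+Mr\mathbf 1$.

**Proposition 4.1.** *For $\varepsilon\le1$, Algorithm 4.1 solves the Sharp Bisection Problem with at most*
$$d\,(\#Z)\,\big\lceil\delta^{-1}\ln(dM/\varepsilon)\big\rceil$$
*tests.*

**Proof.** We show that $m$ stays in the bracket. Suppose $m=q+rv$ with $v\in[0,1]^d$, and fix $k$.

If one of the test points $y$ for this $k$ is admissible, then $y\in m+\Gamma$. Comparing $k$th coordinates gives $v_k\le1-\delta$.

Suppose next that $v_k\le\delta$. Choose $z\in Z$ as in Definition 4.1 for the other $n$ coordinates of $v$. Then $\min(z^{(k)}-v)=-v_k$ and $|z^{(k)}-v|\le B-v_k$. Using $M=1+d/\beta$, we obtain
$$\frac{\chi(y-m)}r\ \ge\ 1-\delta-Mv_k-\frac{B-v_k}\beta\ \ge\ 1-\frac B\beta-\delta\Big(2+\frac n\beta\Big)=0.$$
So $y\in m+\nabla\subseteq\mathcal A$. Consequently, if all the test points for this $k$ are inadmissible, then $v_k>\delta$.

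In both cases the retained interval contains $m_k$. Finally, (5) shows that the outcome lies in $m+\nabla$, and its height exceeds $|m|$ by at most $dMr$. □

The single point $Z=\{\mathbf 1\}$ is an $n$-cover. It can be used whenever $n<\beta$, and so in every dimension when $M\le2$. In that case
$$\delta=\frac{(2-M)n+1}{(M+1)n+2}.\tag{6}$$
This is at least $(2-M)/(M+1)$ for $M<2$, and equals $1/(3n+2)$ for $M=2$. The upper bounds in Theorem 2.2(1) and (2) follow.

**Remark 4.1.** With $Z=\{\mathbf 1\}$, the $n+1$ test points lie over the dual vertices of the standard domain. These are the points Wood uses once, to build his initial simplex [10, Definition 6.1]. Here they are used at every step. On putting $n=0$ in (6) we get $\delta=\frac12$, and the iterative step becomes ordinary bisection.

## 5. Covering the cube

For $M>2$ and large $n$, no single point is a $B$-cover with $B<\beta$. We choose the points at random instead.

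**Lemma 5.1.** *Let $M>2$ and $B=n/(M-1)$. There is a $B$-cover with*
$$\#Z\le2+44(M-1)\,n^{5/2}\ln(Md)\,\Lambda^n.$$

**Proof.** Put $\theta=n/d$, $B_1=\theta B$, $B_2=\theta^2B$ and $L=\lceil(M-1)d\rceil$. Rounding the entries of $v$ up to multiples of $1/L$ adds at most $n/L\le B-B_1$ to $|v|$. It therefore suffices that $Z$ meet
$$G_v=\{z\in[0,1]^n:z\ge v,\ |z-v|\le B_1\}$$
for each of the $(L+1)^n$ grid points $v$. We put $\mathbf 1$ in $Z$, and need then consider only those $v$ with $|\mathbf 1-v|>B_1$.

For $s>0$, let $\omega_s$ be the measure on $[0,1]$ consisting of a unit atom at $1$ and $s$ times Lebesgue measure. Define a measure on $[0,1]^n$ by
$$\nu=\int_0^\infty e^{-sB_2}\,\omega_s^{\otimes n}\,ds.$$
Since $\theta^{-d}\le4$, $n!\le e\sqrt n\,(n/e)^n$ and $(n/B)^ne^{B-n}=\Lambda^n$, its total mass is
$$W=\int_0^\infty(1+s)^ne^{-sB_2}\,ds\ \le\ \frac{e^{B_2}\,n!}{B_2^{\,n+1}}\ \le\ \frac{16e\sqrt n}{B}\,\Lambda^n.\tag{7}$$

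We claim that $\nu(G_v)\ge n^{-2}$. Let $X_1,\dots,X_n$ be independent exponential variables of mean one, and put
$$z_j(s)=\min\{v_j+X_j/s,\,1\},\qquad R(s)=|z(s)-v|.$$
With respect to $\omega_s^{\otimes n}$, the law of $z(s)$ has density $e^{-s|z-v|}$ on $\{z\ge v\}$, and zero elsewhere. This density is at most $e^{-sB_2}$ where $|z-v|\ge B_2$. By Fubini's theorem, $\nu(G_v)$ is at least the expected length of
$$\{s>0:B_2\le R(s)\le B_1\}.$$

The function $R$ is continuous and non-increasing, and tends to zero. It equals $|\mathbf 1-v|>B_1$ for $s\le\min_jX_j$. So $R(s_0)=B_1$ for some $s_0>\min_jX_j$. Since $sR(s)$ is non-decreasing, the displayed set contains $[s_0,s_0/\theta]$, which has length $s_0/n$. The mean of $\min_jX_j$ is $1/n$, and the claim follows.

Now draw $\lceil n^3W\ln(L+1)\rceil$ points independently from $\nu/W$. The probability that they all miss a given $G_v$ is less than $(L+1)^{-n}$. Some draw therefore meets all the required sets. The stated bound follows from (7) and $L+1\le Md$. □

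For this value of $B$ we have $\delta=1/((M+1)n+2)$. Proposition 4.1 now gives the upper bound in Theorem 2.2(3).

## 6. Lower bounds

The idea is to hide the minimum beneath a false one, and to repeat this on ever smaller scales. Call $z\in\mathbb R^d$ *normalised* if $\min z=0$.

**Lemma 6.1.** *Let $0<\eta\le1$ and $\rho=\eta/(M+\eta)$, and let $h$ and $K$ be positive integers. Suppose that for any $h$ normalised vectors there is $g\in[0,1]^d$ such that*
$$\chi(z+g)\le-\eta\tag{8}$$
*for each vector $z$ among them. Then $N_{\rm eval}\ge hK$ whenever $\varepsilon\le\rho^K/2$.*

**Proof.** Put $r_i=\rho^{i-1}/4$ for $0\le i\le K$. Given $g^1,\dots,g^K\in[0,1]^d$, define
$$q^0=\mathbf 1,\qquad q^i=q^{i-1}-r_ig^i,\qquad p^i=q^i-\eta r_i\mathbf 1,\qquad m=p^K,$$
and
$$\mathcal A=(m+\nabla)\ \cup\ \bigcup_{i=0}^{K-1}\big[(q^i+\Gamma)\cap(p^i+\nabla)\big].$$
Each piece is closed, is stable under addition of $\nabla$, and lies in $m+\Gamma$. So $\mathcal A$ is admissible and sharp. Since $\rho\le\frac12$, we also have $m\in[0,1]^d$.

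Evaluation at $x$ returns $x-F(x)\mathbf 1$, where $F=\max_{0\le i\le K}F_i$ and
$$F_i(x)=\min\{\min(x-q^i),\ \chi(x-p^i)\}\quad(i<K),\qquad F_K(x)=\chi(x-p^K).$$
By (5),
$$\chi(p^{i+1}-p^i)\ge\eta r_i-(M+\eta)r_{i+1}=0.$$
Superadditivity then shows that $\chi(x-p^i)$ is non-increasing in $i$.

For $1\le i\le K$, say that $x$ *misses stage $i$* if $\chi(x-p^i)\le\min(x-q^{i-1})$. Write $x-q^{i-1}=r_iz+\tau\mathbf 1$ with $z$ normalised. Then $x$ misses stage $i$ exactly when (8) holds with $g=g^i$. In that event, for all $j\ge i$,
$$F_j(x)\le\chi(x-p^j)\le\chi(x-p^i)\le F_{i-1}(x).$$
This has two consequences for a point $x$ which misses stage $i$.

(a) We have $F(x)=\max_{j<i}F_j(x)$, which depends only on $g^1,\dots,g^{i-1}$.

(b) The point $x$ does not solve the problem. For if it is admissible, then $x\ge q^j\ge q^K$ for some $j<i$, so $|x|-|m|\ge d\eta r_K>\rho^K/2\ge\varepsilon$.

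Suppose an algorithm always makes fewer than $hK$ evaluations. Count its output as one more, and pad the sequence to form $K$ blocks of $h$ points. During block $i$, with $g^1,\dots,g^{i-1}$ already fixed, answer according to $\max_{j<i}F_j$. At the end of the block, use the hypothesis to choose $g^i$ so that all its points miss stage $i$. By (a), every answer is correct for the final region. By (b), the output is wrong. □

**Lemma 6.2.** *The hypothesis of Lemma 6.1 holds*

(1) *for $M>1$, with $\eta=\min\{1,(M-1)/2\}$ and $h=\lfloor d/2\rfloor$;*

(2) *for $M>2$, with $\eta=1/n$ and any positive integer $h\le\Lambda^n/(21d)$.*

**Proof.** (1) Select a zero coordinate of each of the $h$ vectors. Let $g$ be $0$ in the selected positions and $1$ elsewhere. Each $z+g$ then has least entry $0$ and mean at least $\frac12$. Hence $\chi(z+g)\le-(M-1)/2\le-\eta$.

(2) Put $s=M-2$, and draw the entries of $g$ independently from $\omega_s/(1+s)$. For every real $\tau$,
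$$\mathbb E\big[e^{-s(g_k-\tau)};\ g_k\ge\tau\big]\le\frac1{1+s}.\tag{9}$$
Indeed, direct integration gives equality for $0\le\tau\le1$. The left side is $e^{s\tau}/(1+s)$ for $\tau<0$, and zero for $\tau>1$.

Fix a normalised $z$, and let $\mu=\min(z+g)$. Since $z$ has a zero entry, $\mu\le1$. Also
$$\chi(z+g)=\mu-\frac1\beta\sum_k(z_k+g_k-\mu).$$
So if (8) fails, there is an index $j$ for which the $n$ numbers $z_k+g_k-z_j-g_j$, $k\ne j$, are non-negative and have sum at most
$$(1+\eta)\beta=\frac{d^2}{n(M-1)}\le\frac{n+3}{M-1}.$$
For fixed $j$, condition on $g_j$, and apply Markov's inequality together with (9). The probability of this event is at most
$$e^{s(n+3)/(M-1)}(1+s)^{-n}\le e^3\Lambda^{-n}.$$
There are $d$ choices of $j$ and $h$ vectors, and $dhe^3\Lambda^{-n}<1$. Some $g$ therefore satisfies (8) for all the vectors. □

**Proof of Theorem 2.2.** The upper bounds were obtained in Sections 4 and 5. For the lower bounds, take
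$$K=\big\lfloor\ln(1/(2\varepsilon))\,/\ln(1/\rho)\big\rfloor$$
in Lemma 6.1.

In Lemma 6.2(1), $\rho$ depends only on $M$. This gives $N_{\rm eval}\ge c_1n\ln(1/\varepsilon)$ for every $M>1$ and small $\varepsilon$.

In Lemma 6.2(2), $\rho=1/(Mn+1)$. This gives the lower bound in part (3) as soon as $\Lambda^n\ge21d$. The finitely many remaining values of $n$ are covered by the linear bound, after decreasing $c_1$. □

## 7. Examples

We return to the coordinates of Section 1.

**Example 1.** For $\mathcal C=\Gamma$ we have
$$\psi(x)=\frac1M\max x+\Big(1-\frac1M\Big)\bar x,$$
so the rate is determined by
$$1-\lambda^{n+1}=\frac1M+\Big(1-\frac1M\Big)\frac{1+\lambda+\dots+\lambda^n}{n+1}.$$

Wood's first example is $\mathcal A=\Gamma$ with $n=2$. For $M=1$ we get $\lambda=0$. The finite termination he observed therefore occurs from every initial simplex containing $m$, in every dimension, within $n+2$ iterations.

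For $n=2$ and $M=2$ the equation is $6\lambda^3+\lambda^2+\lambda=2$, so $\lambda\approx0.569$. Wood reports that the variation falls from $3$ to below $10^{-3}$ in 14 iterations. For comparison, $3\lambda^{14}\approx1.1\times10^{-3}$, whereas $3(2/3)^{14}\approx10^{-2}$.

**Example 2.** Euclidean sharpness, $f(\xi)-f(\xi^*)\ge\sigma\|\xi-\xi^*\|_2$ with $0<\sigma\le M$, is also covered by Theorem 2.1. The cone $\mathcal C$ is round, and the function to be used in (1) is
$$\psi(x)=\bar x+\frac{\sigma}{M}\,\frac{\|x-\bar x\mathbf 1\|_2}{\sqrt{n(n+1)}}.$$

**Example 3.** A good rate does not make the iterations cheap. Take $\mathcal A=m+\Gamma$ with any $M>1$, and start Wood's algorithm at the apex $m-\mathbf 1$. Up to scale, this is his initial simplex for a domain centred on the minimiser.

During the first $n$ iterations, the largest entry of $m-p$ is $1$ for every apex $p$. By induction, all apexes of generation $j$ have the same height and the same step,
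$$t_j=1-\Big(1-\frac1M\Big)\frac{t_0+\dots+t_{j-1}}{d}.$$
Thus $1=t_0>t_1>\dots>t_{n-1}>0$. All these apexes are lower than $m$, and distinct simplexes of equal size cannot contain one another, so elimination removes only duplicates. The sequences of $n$ distinct indices give distinct apexes. The $n$th system therefore has at least $(n+1)!$ simplexes.

When $M=\frac32$, by contrast, Algorithm 4.1 multiplies the side of its bracket by at most $\frac45$ with every $n+1$ tests.

## 8. Discussion

The performance of multidimensional bisection and its accelerations was studied by Zhang, Wood and Baritompa [11]. Baritompa [3] related performance to the geometry of the global minimum, and showed how prior knowledge of that geometry can be built into an algorithm. Algorithm 4.1 is in the same spirit. To our knowledge, neither the rate (1) nor the threshold $M=2$ has appeared before.

That a sharp minimum can be found with $O(\ln(1/\varepsilon))$ evaluations in fixed dimension follows from the packing bounds of Perevozchikov [7], Munos [6], and Bachoc, Cesari and Gerchinovitz [2]. The constants in those bounds grow at least exponentially with $n$. Theorem 2.2 determines when such growth is necessary for Wood's cones, and finds its base.

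The closest result we know on dependence on dimension is due to Fernández, Woodruff and Yasuda [5]. They recover a hidden lattice point from $O(n)$ exact $\ell_\infty$ distances by probing along each axis. They also show that distances with a fixed relative error require exponentially many queries in $\ell_p$, for $p<\infty$. Our tests with $Z=\{\mathbf 1\}$ resemble their probes, and Section 6 uses the same device of answers independent of the hidden point. For the simplex gauge, however, distortion by a factor of two can be tolerated in every dimension.

Other ingredients have precedents too. Overlapping cuts of a box occur in the sign-based method of Anikin, Gornov, Zarodnyuk and Gasnikov [1], where convergence on quadratics is governed by diagonal dominance. Summing over $n+1$ consecutive steps, as in Lemma 3.1, is an idea from the lower bounds for on-line scheduling in [4] and [9]. The random choice of translates in Lemma 5.1 goes back to Rogers [8].

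Wood's algorithm benefits from sharpness without being told of it. Algorithm 4.1 relies on being told, and its bracket need not contain the minimum of a region which is not sharp. For $M>2$ we have counted only tests, and not the work of finding the cover. At $M=2$, the value in Wood's own example, the cost per digit lies between the orders $n$ and $n^2$, and its exact order remains open.
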